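# Feature Learning Buys Exactly a Square Root on Non-Uniform Data, with Lower Bounds Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Gu (2025) showed that their convergence guarantee for gradient descent (GD) weakens as the minimum distance $h_{\min}$ between inputs shrinks. This leaves open how long training actually takes when features can change. We determine the optimal training time over their class of networks, for a fixed number $N$ of samples. Let $\sigma_X$ be the least singular value of the Vandermonde matrix of the inputs. On worst-case labels, every smooth network needs order $\sigma_X^{-1}\varepsilon^{-1/2}$ steps to reach loss $\varepsilon\gtrsim\sigma_X^2$. We construct one finite analytic network that attains this bound on all inputs and bounded labels, with a fixed learning rate. The optimal worst-case dependence on separation is therefore $h_{\min}^{-(N-1)}$, the square root of the Neural Tangent Kernel (NTK) time. Our network uses the sine function, and we prove that the usual components cannot replace it. Every network definable in an o-minimal structure, including a transformer of any depth and width, needs order $h^{-2}$ stable steps to fit two differently labelled inputs at distance $h$. This holds at almost every location and from every initialization.

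## 1 Introduction

Training sets often contain inputs that nearly coincide, and many selection methods aim to remove them. Wang and Gu (2025) proposed a general account of why this helps. For analytic, polynomially smooth residual networks, they bound the loss after $t$ steps by $\prod_{s<t}(1-c\eta\mu_s/N)$ times the initial loss. Here $\eta$ is the learning rate and $\mu_s$ is the least eigenvalue of the tangent kernel at step $s$. Their Corollary 3 gives $\mu_s\le C_t h_{\min}$ for $s\le t$ and small $h_{\min}$.

This shows that an upper bound deteriorates, with a constant that depends on the horizon. It does not give a lower bound on training time. With frozen features the worst-case time is of order $1/\mu_0$, but outside the NTK regime a network can learn to pull nearby inputs apart. We ask how much time this can save.

We answer with matching bounds for the whole class, and with a stronger lower bound for standard architectures.

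- **Lower bound.** Every smooth network needs $\Omega(\sigma_X^{-1}\varepsilon^{-1/2})$ steps on some labels (Theorem 1). On equally spaced collinear inputs, $\sigma_X^{-1}\asymp h_{\min}^{-(N-1)}$.
- **Matching construction.** One network satisfying the architectural assumptions of Wang and Gu takes $O(\sigma_X^{-1}\varepsilon^{-1/2})$ steps on every dataset with bounded labels (Theorem 2). Its size, initialization and learning rate do not depend on the positions of the inputs. Frozen smooth features need order $\sigma_X^{-2}$ steps.
- **Standard architectures.** Finite compositions of the usual components gain nothing in the exponent on a near-duplicate pair. They need $\Omega(h^{-2})$ stable steps, whatever the initialization and the remaining data (Theorem 3). The exponent is sharp.

## 2 Related work

**Separation and Tangent Kernels.** Convergence proofs in the NTK regime (Jacot et al., 2018) often use separation to control the least eigenvalue (Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2020). Panigrahi et al. (2020) showed that smooth activations can make this eigenvalue very small. Its relation to Vandermonde matrices is known from the flat limit of kernels (Barthelmé and Usevich, 2021), so we claim no novelty for our frozen-feature baseline. Marreddy and Liu (2026) showed that a close pair creates a small eigenvalue on which Lipschitz labels put little weight. These works concern fixed or nearly fixed features. Wang (2026) extends the framework of Wang and Gu, with upper bounds on the loss.

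**Acceleration by Feature Learning.** The closest precedent for our square root is Bordelon et al. (2024). In a solvable model, they found that feature learning nearly doubles the loss exponent on hard tasks. To our knowledge, bounds matching over all smooth architectures and on each input set are new. Our first lower bound uses an initial plateau, as in Ben Arous et al. (2021). Our construction borrows coarse-to-fine Fourier encodings (Park et al., 2021), with the weight norm replacing an external schedule.

**Curvature and Input Regularity.** Ma and Ying (2021) used the first linear layer to convert flatness in the weights into regularity in the input. Mulayoff et al. (2021) proved related bounds for shallow ReLU networks. Theorem 3 needs no assumption on how the input enters the network.

**Tame Geometry.** O-minimality has been applied to gradient flows (Kranz et al., 2025) and sample complexity (Kratsios et al., 2026) of networks. Our Lemma 5 is in the spirit of the finiteness of asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000). Lemma 3 was motivated by length bounds for gradient trajectories (D'Acunto and Kurdyka, 2006). We prove both lemmas directly.

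## 3 Preliminary

Fix $d\ge1$ and $N\ge2$, and put $k=N-1$. The inputs $X=(x_1,\dots,x_N)$ are distinct points of the closed unit ball $\mathbb B\subset\mathbb R^d$, with minimum distance $h_{\min}$. Labels lie in $\mathbb R^d$. Unless stated otherwise, constants in $c,C,\lesssim,\asymp$ may depend on $N$, $d$, the network, its initialization and the parameter $\delta$ below. They do not depend on the data, the learning rate or the target loss.

### 3.1 Networks and GD runs

A *smooth network* is a map $f(\theta;x)\in\mathbb R^d$ that is $C^\infty$ near $\mathbb R^P\times\mathbb B$. The networks of Wang and Gu have the form
$$u_0=x,\qquad u_{\ell+1}=u_\ell+\varphi_\ell(\theta_\ell;\tau_A(u_\ell)),\qquad f=\varphi_L(\theta_L;\tau_A(u_L)),\tag{1}$$
where $\tau_A(u)=u/\sqrt{\|u\|^2+A^2}$ for some $A>0$. Their Assumptions 2 and 3 hold if the blocks are analytic with polynomially bounded derivatives up to order two. Their Assumption 4 asks for a hidden block with more than $Nd$ weights whose Jacobian on $N$ inputs generically has rank $Nd$.

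We run $\theta^{t+1}=\theta^t-\eta\nabla\mathcal L(\theta^t)$ on
$$\mathcal L(\theta)=\frac1{2N}\sum_i\|f(\theta;x_i)-y_i\|^2,$$
and write $\mathcal L_t=\mathcal L(\theta^t)$ and $G_t=\|\nabla\mathcal L(\theta^t)\|$.

**Definition 1 (Descending and stable runs).** Fix $\delta\in(0,2)$. A run $\theta^0,\dots,\theta^T$ is *descending* if $\eta\le1$ and $\mathcal L_{t+1}\le\mathcal L_t-\frac{\delta\eta}{2}G_t^2$ for $t<T$. It is *$\Lambda$-stable* if also $\eta\|\nabla^2\mathcal L\|\le\Lambda$ on the ball of radius $\|\theta^T-\theta^0\|$ about $\theta^T$.

The runs covered by Theorem 2 of Wang and Gu have both properties. Their proof gives the descent inequality and confines the iterates to a ball. Their polynomial smoothness bound $S$ grows by at most $3^{\deg S}$ when that ball is tripled, so $\Lambda=2\cdot3^{\deg S}$ works.

By Cauchy–Schwarz, every descending run satisfies
$$\|\theta^t-\theta^0\|^2\le t\eta^2\sum_{s<t}G_s^2\le\frac{2\eta t}{\delta}(\mathcal L_0-\mathcal L_t).\tag{2}$$

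### 3.2 Interpolation constant

For $s\ge1$, smooth $g:\mathbb R^d\to\mathbb R^d$ and $r=(r_1,\dots,r_N)\in\mathbb R^{Nd}$, let
$$\|g\|_{[s]}=\max_{|\alpha|\le k}s^{-|\alpha|}\|D^\alpha g\|_\infty,\qquad |r|_s=\sup_{\|g\|_{[s]}\le1}\sum_i\langle r_i,g(x_i)\rangle.$$
Thus $|r|_s$ measures how strongly a residual can correlate with functions varying at scale $1/s$.

**Definition 2 (Interpolation constant).** $\sigma_X=\min_{\|r\|=1}|r|_1$.

**Lemma 1.** *For all $X$, $r$ and $1\le s\le s'$:*

1. $|r|_s\le|r|_{s'}\le(s'/s)^k|r|_s$.
2. $|r|_1\asymp\max_{|\alpha|\le k}\|\sum_i x_i^\alpha r_i\|$.
3. $|r|_s\gtrsim\min\{1,s\sigma_X\}\|r\|$.
4. $h_{\min}^{N-1}\lesssim\sigma_X\lesssim h_{\min}$.

By part 2, $\sigma_X$ is comparable to the $N$th singular value of the Vandermonde matrix $(x_i^\alpha)_{i\le N,|\alpha|\le k}$.

### 3.3 Tame networks

**Definition 3 (Tameness).** A network is *tame* if its restriction to $\mathbb R^P\times\mathbb B$ is definable in an o-minimal expansion of the real field.

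The real field with $\exp$, $\arctan$ and the Gaussian distribution function is o-minimal (Wilkie, 1999). Hence finite sums, products and compositions of polynomials, softmax, tanh, sigmoid, GELU, SiLU and $\tau_A$ are tame. This includes every example given by Wang and Gu. The sine function on $\mathbb R$ is not definable in any o-minimal structure.

## 4 Theory

We first give the general lower bound (Section 4.1), then a network attaining it (Section 4.2), and finally the obstruction for tame networks (Section 4.3).

### 4.1 Lower bound: Training time of smooth networks

**Theorem 1.** *Fix a smooth network and $\theta^0$. There is $C$ such that for every $X$ and every $\varepsilon\in[C\sigma_X^2,\frac12]$, there are labels with $\mathcal L_0=2\varepsilon$ for which every descending run with $\mathcal L_T\le\varepsilon$ satisfies*
$$T\ \ge\ \frac{1}{C\eta\,\sigma_X\sqrt\varepsilon}.$$

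The weights may travel arbitrarily far. The hard labels are the initial outputs plus a vector depending only on $X$ and $\varepsilon$. In particular, the same labels work for all networks whose initial output is zero. The proof is in Appendix B.

### 4.2 Upper bound: A network attaining the square root

**Theorem 2.** *For every $N$ and $d$, there are constants $\eta_0,C>0$ and a network of the form (1), satisfying Assumptions 2–4 of Wang and Gu, with the following property. Take any $X$, any $\|\theta^0\|\le1$, any labels with $\mathcal L_0\le1$, and any $\eta\le\eta_0$. Then GD is $1$-stable with $\delta=1$, and for every $\varepsilon\in(0,1]$,*
$$\mathcal L_T\le\varepsilon\qquad\text{whenever}\qquad T\ \ge\ \frac{C}{\eta\,\sigma_X\sqrt\varepsilon}.$$

The network is a finite formula. Put $p=144k$ and $m=N^2dp$, and let
$$\mathcal E(w)=(\cos2\pi w_a,\sin2\pi w_a)_{a\le d}\in\mathbb R^{2d}.$$
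For real $Q\ge1$, set $q_j=1+j\,m!\,Q$. Let $\Psi_Q(x)$ be the $d\times M$ matrix with columns
$$\mathcal E(Q^px/q_j)^\alpha\,\mathbf e_a,\qquad 1\le j\le m,\quad|\alpha|\le k,\quad1\le a\le d,$$
where the $\mathbf e_a$ are the standard basis vectors.

The weights are $\theta=(\theta_{[0]},\theta_{[1]})\in\mathbb R^{2M}$. For a large constant $R_0$, define
$$R=\sqrt{R_0^2+\|\theta\|^2},\qquad\kappa=R^{4/p},\qquad\xi=\log_2\log_2(\kappa^2),\qquad Q(\rho)=2^{2^\rho}.$$
With $\operatorname{sig}$ the logistic function and $b\in\{0,1\}$, put
$$\gamma_b=\operatorname{sig}\!\Big(\kappa\big(\tfrac12+\cos\pi(\xi-b)\big)\Big),\qquad \rho_b=\xi-\frac2\pi\arctan\frac{\sin\pi(\xi-b)}{1+\cos\pi(\xi-b)+e^{-\sqrt\kappa}}.$$
Finally, for a large constant $A$,
$$\varphi(\theta;x)=R^{-1/2}\sum_{b=0}^1\gamma_b\,Q(\rho_b)^{4k}\,\Psi_{Q(\rho_b)}(x)\,\theta_{[b]},\qquad f(\theta;x)=A\,\tau_A\big(x+\varphi(\theta;\tau_A(x))\big).\tag{3}$$

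**Remark 1 (Mechanism).** The function $\rho_b$ rounds $\xi$ to an integer of parity $b$. As the weights grow, two banks of Fourier features take turns moving to higher frequencies. Up to negligible terms, a bank changes frequency only while its gate $\gamma_b$ is closed, and it fades only after the other bank dominates it. This prevents spurious stationary points. The coprime periods $q_j$ prevent aliasing. The factor $R^{-1/2}$ keeps the curvature bounded, so the acceleration does not cost a smaller learning rate. The proof is in Appendix C.

Together, the two theorems identify the optimal time on each input set.

**Corollary 1.** *Fix $\varepsilon\le\frac12$. As $h\to0$, the least achievable order of $\eta T$ on worst-case labels with $\mathcal L_0\le1$ is as follows. Constants may depend on the fixed points in each row.*

| Inputs | $\sigma_X$ | Frozen smooth features | All smooth networks |
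|---|---|---|---|
| One pair at distance $h$, other points fixed | $h$ | $h^{-2}$ | $h^{-1}$ |
| $x_i=hz_i$, with $z_i$ i.i.d. from a density on $\mathbb B$ | $h^{j}$ a.s. | $h^{-2j}$ | $h^{-j}$ |
| Worst case with $h_{\min}\ge h$ | $h^{N-1}$ | $h^{-2(N-1)}$ | $h^{-(N-1)}$ |

*Here $j$ is the least integer with $\binom{j+d}{d}\ge N$.*

In the second row the peak sampling density is $\pi_{\max}\asymp h^{-d}$. The optimal time is thus $\pi_{\max}^{j/d}$, an exact exponent for the link that Wang and Gu draw between biased sampling and slow training.

### 4.3 Standard architectures: No speed-up on near-duplicates

For tame networks the first row of the table cannot be attained. The labels no longer need to be adapted to the initialization.

**Theorem 3.** *Let $f$ be smooth and tame. Fix a unit vector $e$ and labels $y_1,y_2$ with $\Delta=\|y_1-y_2\|>0$. On each line parallel to $e$, all but finitely many interior points $x$ of $\mathbb B$ admit a constant $K$ with the following property.*

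*For every $\theta^0$ there is $h_0>0$ such that, for $0<h\le h_0$ and every dataset of any size $N$ containing $(x,y_1)$ and $(x+he,y_2)$, every $\Lambda$-stable run with $\mathcal L_T\le\Delta^2/(32N)$ satisfies*
$$T\ \ge\ \frac{\delta\,\Delta^2}{32\,\Lambda K^2(1+\|\theta^0\|)^2\,N\mathcal L_0}\cdot\frac1{h^2}.$$

A linear model on monomials is tame and takes $O(h^{-2})$ steps when the other points are fixed. So the exponent is sharp, and no fixed choice of depth, width, attention or normalization improves it. In particular, no tame network satisfies Theorem 2.

**Remark 2 (Why tameness matters).** Slide the pair along a line. Each shift by $h$ requires different weights, because the old second input becomes the new first input. A definable curve of weights of norm at most $R$ has length $O(R)$. The weights fitting a typical position therefore form a set of width $O(Rh)$, which forces curvature of order $(Rh)^{-2}$. By (2), travelling distance $R$ at the resulting learning rate takes order $h^{-2}$ steps, whatever $R$ is. Appendix D makes this precise.

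**Remark 3 (Labels).** Some condition on the labels is necessary, since a duplicate with the same label only reweights the loss. A fixed gap is compatible with the Sobolev targets of Wang and Gu: a bump of height $\Delta$ and radius $h\le1$ has $W^{1,1}$ norm $O(\Delta)$.

## 5 Discussion and conclusion

Non-uniform inputs provably slow GD beyond the NTK regime. In the class of Wang and Gu, the best possible guarantee in terms of separation is $h_{\min}^{-(N-1)}$ steps, and the quantity governing each input set is $\sigma_X$.

Our results treat $N$ and $d$ as fixed, and we have not optimized the constants. Network (3) is designed to establish optimality, with no claim of practical use. For tame networks and $N\ge3$, we show only that the optimal worst-case exponent for stable runs lies between $\max\{2,N-1\}$ and $2(N-1)$. Its value remains open.

# Appendix

## A Preliminary properties: proofs of Lemma 1 and Corollary 1

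We use two standard tools.

**Interpolation (Kergin, 1980).** Given $g\in C^n$ and $n+1$ points $z_1,\dots,z_{n+1}$ in a fixed ball, some polynomial of degree at most $n$ agrees with $g$ at those points and has coefficients $O(\|g\|_{C^n})$. To see this, write
$$g(z)=g(z_1)+\sum_a(z-z_1)_a\,g_a(z),\qquad g_a(z)=\int_0^1\partial_ag(z_1+t(z-z_1))\,dt.$$
Since $\|g_a\|_{C^{n-1}}\le\|g\|_{C^n}$, we can interpolate each $g_a$ at the other $n$ points by induction.

**Cutoffs.** Fix a smooth $\chi$ supported in the ball of radius $1/4$, with $\chi(0)=1$. The function
$$\chi_s(x)=1-\prod_i\big(1-\chi(s(x-x_i))\big)$$
equals $1$ on $X$, is supported within distance $1/(4s)$ of $X$, and has $\|\chi_s\|_{[s]}\lesssim1$. When a function is controlled only near $\mathbb B$, we multiply it by a fixed cutoff equal to $1$ on $\mathbb B$ without comment.

*Proof of Lemma 1.* Part 1 follows from $\|g\|_{[s']}\le\|g\|_{[s]}\le(s'/s)^k\|g\|_{[s']}$. In part 2, testing on monomials gives one inequality and interpolation gives the other.

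For part 3, let $\|r\|=1$. The norm $|\cdot|_1$ is dual to the quotient norm $v\mapsto\inf\{\|g\|_{[1]}:g(x_i)=v_i\}$, so that quotient norm is at most $\|v\|/\sigma_X$. Choose $g$ with $g(x_i)=r_i$ and $\|g\|_{[1]}\le2/\sigma_X$. On the support of $\chi_s$,
$$\|g\|\le1+\frac{C}{s\sigma_X},\qquad s^{-|\alpha|}\|D^\alpha g\|\le\frac2{s\sigma_X}\quad(1\le|\alpha|\le k).$$
Thus $\|\chi_sg\|_{[s]}\lesssim1+1/(s\sigma_X)$, and testing on $\chi_sg$ proves the claim.

For part 4, take $s=2/h_{\min}$. Testing on $\sum_i r_i\chi(s(x-x_i))$ gives $|r|_s\gtrsim\|r\|$, and part 1 gives the lower bound. Opposite unit vectors on a closest pair give the upper bound. ∎

*Proof of Corollary 1.* We first compute $\sigma_X$.

In the first row, use an affine function times a fixed bump near the pair, and fixed bumps at the other points. This interpolates any $r$ with norm $O(\|r\|/h)$. Hence $\sigma_X\gtrsim h$, and Lemma 1(4) gives the reverse inequality.

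In the second row, $|r|_1\asymp\max_{|\alpha|\le k}h^{|\alpha|}\|\sum_i z_i^\alpha r_i\|$. By counting dimensions, some $r\ne0$ annihilates all monomials of degree less than $j$. Almost surely none annihilates all those of degree at most $j$, because their evaluation matrix has a nonzero polynomial minor of order $N$. So $\sigma_X\asymp h^j$.

In the third row, Lemma 1(4) gives the lower bound on $\sigma_X$. It is attained by collinear points with spacing $h$, taking $r$ to be the coefficients of the $k$th finite difference times $\mathbf e_1$.

Theorems 1 and 2 now give the last column. For frozen smooth features with Jacobian $J$, we have $\|J^\top r\|\lesssim|r|_1$, so $\mu=\lambda_{\min}(JJ^\top)\lesssim\sigma_X^2$. A residual along the corresponding eigenvector is multiplied by $1-\eta\mu/N$ at each step, which gives $\eta T\gtrsim\sigma_X^{-2}$. Monomial features attain this order by Lemma 1(2). ∎

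## B Lower bound: proof of Theorem 1

Choose $\|r\|=1$ with $|r|_1=\sigma_X$, and set $y_i=f(\theta^0;x_i)-2\sqrt{N\varepsilon}\,r_i$. Then $\mathcal L_0=2\varepsilon\le1$, so each step has length at most $\sqrt{2/\delta}$.

Let $\mathcal B$ be the closed ball of radius $1+\sqrt{2/\delta}$ about $\theta^0$. For $\theta\in\mathcal B$, the functions $f(\theta;\cdot)-f(\theta^0;\cdot)$ are uniformly bounded in $C^k$ near $\mathbb B$. Expanding the square gives
$$\mathcal L(\theta)\ge2\varepsilon+2\sqrt{\varepsilon/N}\sum_i\langle r_i,f(\theta;x_i)-f(\theta^0;x_i)\rangle\ge2\varepsilon-C_1\sigma_X\sqrt\varepsilon.$$
If $\varepsilon>C_1^2\sigma_X^2$, this exceeds $\varepsilon$, so $\theta^T\notin\mathcal B$. Let $t\le T$ be the first time with $\|\theta^t-\theta^0\|>1$. Then $\theta^t\in\mathcal B$, and (2) gives
$$1<\frac{2\eta T}{\delta}\,C_1\sigma_X\sqrt\varepsilon.\qquad∎$$

## C Upper bound: proof of Theorem 2

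We use two lemmas, proved in Sections C.1 and C.2. For inputs in $\mathbb B$, write $\Gamma_r(\theta)=\sum_i\langle r_i,\varphi(\theta;x_i)\rangle$.

**Lemma 2.** *If $R_0$ is large enough, the following hold for all $X$, $r$ and $\theta$, with $R=R(\theta)$.*

1. *The block $\varphi$ is analytic, with polynomially bounded derivatives up to order two. Both $\nabla_\theta\varphi$ and $\nabla^2_\theta\varphi$ are bounded on $\mathbb R^{2M}\times\mathbb B$.*
2. $\|\nabla\Gamma_r(\theta)\|\gtrsim R^{-1/2}|r|_{R^4}$.
3. $|\Gamma_r(\theta')|\lesssim R^2\|\nabla\Gamma_r(\theta)\|$ *whenever $|R(\theta')-R|\le1$.*

**Lemma 3.** *Consider a descending run with $\delta=1$ and a finite set $\mathcal T$ of times. If $G_t\ge\beta>0$ and $\mathcal L_t-\mathcal L_{t'}\le DG_t$ for all $t,t'\in\mathcal T$, then $|\mathcal T|\le1+8D/(\eta\beta)$.*

*Proof of Theorem 2.* **Choice of $A$.** Let $\psi=A\tau_A$, $\tilde x_i=\tau_A(x_i)\in\mathbb B$, and $u_i(\theta)=x_i+\varphi(\theta;\tilde x_i)$. The outputs are $\psi(u_i)$.

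For $\|\theta^0\|\le1$ we have $\|\psi(u_i)\|\le\|u_i\|\le C_0$, with $C_0$ independent of $A$. Put $C_1=C_0+2\sqrt{2N}$. Since $\mathcal L_0\le1$, the labels and all outputs on $\{\mathcal L\le1\}$ have norm at most $C_1$. If $A\ge2C_1$, inverting $\psi$ gives $\|u_i\|\le2C_1$ on this sublevel set.

As $A\to\infty$, $\psi$ tends to the identity in $C^2$ on the ball of radius $2C_1$. Fix $A$ so large that, for all $\|y\|\le C_1$, the function $\ell_y(u)=\frac12\|\psi(u)-y\|^2$ is convex on that ball and satisfies $\|\nabla\ell_y(u)\|\ge\frac12\|\psi(u)-y\|$ there. Since $\tau_A$ is a fixed diffeomorphism near $\mathbb B$, we have $\sigma_{\tilde X}\asymp\sigma_X$. Write $\sigma=\sigma_X$.

**Assumptions and stability.** Network (3) has the form (1) with $L=1$, $\varphi_0=\varphi$ and $\varphi_1(v)=Av$. Lemma 2(1) gives Assumptions 2 and 3. By Lemma 2(2) and the invertibility of $\nabla\psi$, the Jacobian has rank $Nd$ at every $\theta$ on distinct inputs. As $2M>Nd$, Assumption 4 holds.

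The first two derivatives of $\ell_y$ are bounded on $\mathbb R^d$. Lemma 2(1) therefore gives $\|\nabla^2\mathcal L\|\le\mathsf L$ everywhere, with $\mathsf L$ independent of the data. For $\eta\le\eta_0=\min\{1,1/\mathsf L\}$, the run is $1$-stable with $\delta=1$.

**Two inequalities along the run.** Let $R^{(t)}=R(\theta^t)$ and $r_i=\nabla\ell_{y_i}(u_i(\theta^t))/N$. Form $\Gamma_r$ on the inputs $\tilde X$. Then $\nabla\mathcal L(\theta^t)=\nabla\Gamma_r(\theta^t)$ and $\|r\|\gtrsim\sqrt{\mathcal L_t}$. Lemmas 2(2) and 1(3) give
$$G_t\gtrsim(R^{(t)})^{-1/2}\min\{1,(R^{(t)})^4\sigma\}\sqrt{\mathcal L_t}.\tag{4}$$
If $|R^{(t')}-R^{(t)}|\le1$, convexity of the $\ell_{y_i}$ and Lemma 2(3) give
$$\mathcal L_t-\mathcal L_{t'}\le\Gamma_r(\theta^t)-\Gamma_r(\theta^{t'})\lesssim(R^{(t)})^2G_t.\tag{5}$$

**Largest radius.** Let $R_*=\max\{\sigma^{-1/4},R^{(0)}\}$. Since $\sigma\lesssim1$, we have $R_*\lesssim\sigma^{-1/4}$. If $R^{(t)}\ge R_*$ and $\mathcal L_t>0$, then (4) gives
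$$\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta G_t^2}{4\sqrt{\mathcal L_t}}\ge\frac{c\,\eta G_t}{\sqrt{R^{(t)}}}\ge c\Big(\sqrt{R^{(t+1)}}-\sqrt{R^{(t)}}\Big).$$
The last step uses that $R$ is $1$-Lipschitz and the square root is concave. Steps have length at most $\sqrt2$, so every maximal stretch of times with $R^{(t)}\ge R_*$ starts at radius at most $R_*+\sqrt2$. Summing from the start of the stretch shows that $R^{(t)}\le C\sigma^{-1/4}$ for all $t$.

**Counting steps.** For an integer $n\ge1$, consider the times with $\mathcal L_t>\varepsilon$ and $n\le R^{(t)}<n+1$. By (4) and (5), Lemma 3 applies to every finite set of them, with
$$D=Cn^2,\qquad\beta=c\,n^{-1/2}\min\{1,n^4\sigma\}\sqrt\varepsilon.$$
The total number of times with $\mathcal L_t>\varepsilon$ is thus at most
$$\frac C{\eta\sqrt\varepsilon}\sum_{n\le C\sigma^{-1/4}}\Big(n^{5/2}+\frac{n^{-3/2}}\sigma\Big)\lesssim\frac{\sigma^{-7/8}+\sigma^{-1}}{\eta\sqrt\varepsilon}\lesssim\frac1{\eta\sigma\sqrt\varepsilon}.$$
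The loss is nonincreasing, so the theorem follows. ∎

### C.1 Time spent in one shell

*Proof of Lemma 3.* Let $t'=\max\mathcal T$. For $j\ge0$, let $\mathcal T_j$ consist of the times $t\in\mathcal T\setminus\{t'\}$ with $2^j\beta\le G_t<2^{j+1}\beta$. If $t$ is the first element of $\mathcal T_j$, then
$$|\mathcal T_j|\,\tfrac\eta2\,4^j\beta^2\le\mathcal L_t-\mathcal L_{t'}\le2^{j+1}D\beta.$$
So $|\mathcal T_j|\le4\cdot2^{-j}D/(\eta\beta)$. Summing over $j$ finishes the proof. ∎

### C.2 Lower bound on the Jacobian

We first show that a fixed number of Fourier features detects every residual at scale $1/s$, up to a small power of $s$.

**Lemma 4.** *For every integer $Q\ge2$ and $s=Q^p$,*
$$Q^{-k}|r|_s\lesssim\Big\|\sum_i\Psi_Q(x_i)^\top r_i\Big\|\lesssim|r|_s.$$

*Proof.* Each column of $\Psi_Q$ has $\|\cdot\|_{[s]}\lesssim1$, which gives the upper bound.

The $q_j$ are Gödel's pairwise coprime moduli. Indeed, a prime dividing $q_i$ and $q_j$, with $i\ne j$, cannot divide $m!\,Q$. It must then divide $i-j$, and hence $m!$, a contradiction. Each $q_j$ exceeds $3Q$, so a nonzero integer of absolute value at most $3s$ is divisible by at most $p$ of them.

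Put $z_i=sx_i$. Call a modulus $q$ *bad* if $\|z_i-z_{i'}-qn\|\le1/4$ for some $i,i'$ and nonzero $n\in\mathbb Z^d$. In that case $i\ne i'$, and the integer nearest to some coordinate of $z_i-z_{i'}$ is a nonzero multiple of $q$ of absolute value at most $3s$. There are thus at most $\binom N2dp<m$ bad moduli. Fix a modulus $q\lesssim Q$ that is not bad.

Given $\|g\|_{[s]}\le1$, define
$$\tilde g(w)=\sum_{n\in\mathbb Z^d}(\chi_sg)\big(q(w+n)/s\big).$$
At most $N$ terms are supported at any point, so this periodic function has $C^k$ norm $O(q^k)$. Since $q$ is not bad, $\tilde g(z_i/q)=g(x_i)$.

Polar coordinates and a radial cutoff in each of $d$ planes give $\tilde g=H\circ\mathcal E$ with $\|H\|_{C^k(\mathbb R^{2d})}\lesssim q^k$. Interpolate $H$ at the $N$ points $\mathcal E(z_i/q)$ as in Appendix A. This yields a vector $a$ with $\|a\|\lesssim Q^k$ and $\Psi_Q(x_i)a=g(x_i)$ for all $i$. Hence
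$$\sum_i\langle r_i,g(x_i)\rangle\lesssim Q^k\Big\|\sum_i\Psi_Q(x_i)^\top r_i\Big\|.\qquad∎$$

*Proof of Lemma 2.* Write $\varphi=R^{-1/2}\Phi_R(x)\theta$. As a function of $(R,x)$, the matrix $\Phi_R(x)$ does not involve $R_0$. We prove estimates for all large $R$ and choose $R_0$ at the end. A dot denotes $R\,\partial_R$, and $O(R^{-\infty})$ means $O(R^{-n})$ for every $n$.

Work on an interval $l\le\xi\le l+1$, with $l$ a positive integer. All estimates are uniform in $l$. We have
$$\kappa\le Q(l)\le\kappa^2,\qquad Q(l+1)=Q(l)^2,\qquad Q(l)^p\ge R^4.$$
Put $\phi=\pi(\xi-l)\in[0,\pi]$. The gates of the banks with the parities of $l$ and $l+1$ are $\gamma_-=\operatorname{sig}(z_-)$ and $\gamma_+=\operatorname{sig}(z_+)$, where
$$z_-=\kappa(\tfrac12+\cos\phi),\qquad z_+=\kappa(\tfrac12-\cos\phi).$$
Since $\dot\kappa=4\kappa/p$ and $\dot\phi=\pi/(\ln2\,\ln R)$, we have $|\dot\gamma_\pm|\lesssim\kappa$ and $|\ddot\gamma_\pm|\lesssim\kappa^2$.

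**Rounding errors.** Let $l_b\in\{l,l+1\}$ have parity $b$. We claim that replacing each $\rho_b$ by $l_b$ changes $\Phi_R(x)$, and each fixed partial derivative in $(R,x)$, by $O(R^{-\infty})$ times a polynomial in $\|x\|$.

Both $\rho_b$ and $l_b$ lie within $1$ of $\xi$. In that range, every fixed derivative of $(\rho,x)\mapsto Q(\rho)^{4k}\Psi_{Q(\rho)}(x)$ is polynomially bounded in $R$ and $\|x\|$. There are two cases.

- If $\cos\pi(\xi-b)\ge-3/4$, the denominator in $\rho_b$ is at least $1/4$. Deleting $e^{-\sqrt\kappa}$ gives exactly $l_b$, by the half-angle formula. So $\rho_b-l_b$ and its derivatives are $O(R^{-\infty})$.
- Otherwise, $\gamma_b$ and its derivatives are $O(R^Ce^{-\kappa/4})$, while the derivatives of $\rho_b$ are at most $e^{O(\sqrt\kappa)}$. Both versions of the term are then $O(R^{-\infty})$, with their derivatives.

This proves the claim.

**Part 1.** Analyticity is clear from (3), and the claim gives the polynomial bounds. On $\mathbb B$, the matrices $\Phi_R,\dot\Phi_R,\ddot\Phi_R$ have norm
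$$O\big(\kappa^2Q(l+1)^{4k}\big)=O(\kappa^{18k})=O(R^{1/2}).$$
Thus $\|\partial_R^n(R^{-1/2}\Phi_R)\|\lesssim R^{-n}$ for $n\le2$. Since $\|\theta\|\le R$, $\|\nabla R\|\le1$ and $\|\nabla^2R\|\le1/R$, the first two $\theta$-derivatives of $\varphi$ are bounded.

**Comparing the banks.** Let $v=v(R)=\sum_i\Phi_R(x_i)^\top r_i$. For $j\in\{l,l+1\}$, let $w_j\in\mathbb R^{2M}$ be the vector $Q(j)^{4k}\sum_i\Psi_{Q(j)}(x_i)^\top r_i$ placed in bank $j\bmod2$. Then $w_l\perp w_{l+1}$, and the claim gives
$$v=\gamma_-w_l+\gamma_+w_{l+1}+O(R^{-\infty})|r|_1,\qquad\dot v=\dot\gamma_-w_l+\dot\gamma_+w_{l+1}+O(R^{-\infty})|r|_1.$$
Lemma 4 gives $Q(j)^{3k}|r|_{Q(j)^p}\lesssim\|w_j\|\lesssim Q(j)^{4k}|r|_{Q(j)^p}$. With Lemma 1(1), this implies
$$\kappa|r|_{R^4}\lesssim\|w_j\|\lesssim R^C|r|_1,\qquad\|w_l\|\lesssim\kappa^{-2}\|w_{l+1}\|.\tag{6}$$
At least one gate exceeds $1/2$, so
$$\|v\|\gtrsim\kappa|r|_{R^4}\ge|r|_1.\tag{7}$$
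In particular, any $O(R^{-\infty})$ multiple of $|r|_1$ or $\|w_j\|$ is $O(R^{-\infty})\|v\|$.

**Radial monotonicity.** Let $\Pi$ project onto bank $(l+1)\bmod2$. We show that
$$\dot v=\lambda\Pi v+\zeta,\qquad0\le\lambda\lesssim\kappa,\qquad(1+\lambda)\|\zeta\|\lesssim\kappa^{-1}\|v\|.\tag{8}$$

- Suppose $\phi\ge\pi/2$. Then $z_+\ge\kappa/2$, so $\dot\gamma_+=O(R^{-\infty})$ and $\|v\|\gtrsim\|w_{l+1}\|$. By (6), $\|\dot\gamma_-w_l\|\lesssim\kappa^{-1}\|v\|$. Take $\lambda=0$.
- Suppose $\phi<\pi/2$ and $z_+<-\sqrt\kappa$. Both $\dot\gamma_\pm$ are $O(R^{-\infty})$. Take $\lambda=0$.
- Suppose $\phi<\pi/2$ and $z_+\ge-\sqrt\kappa$. Again $\dot\gamma_-=O(R^{-\infty})$. Take $\lambda=\dot\gamma_+/\gamma_+=(1-\gamma_+)\dot z_+$, so that $\|\zeta\|=O(R^{-\infty})\|v\|$. Here
$$\dot z_+=\kappa\dot\phi\sin\phi+4z_+/p=O(\kappa).$$
If $z_+\ge0$, both terms are nonnegative. If $-\sqrt\kappa\le z_+<0$, then $\cos\phi=\frac12+O(\kappa^{-1/2})$. The first term is then at least $c\kappa/\ln R$ and dominates the second. Hence $\lambda\ge0$.

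**Parts 2 and 3.** Put $\omega=\theta/R$ and $H=\lambda\Pi-\frac12I$. Differentiating $\Gamma_r=R^{-1/2}\langle\theta,v\rangle$ gives
$$R^{1/2}\nabla\Gamma_r=v+\omega\omega^\top(\dot v-\tfrac12v)=(I+\omega\omega^\top H)v+\omega\omega^\top\zeta.$$
Since $\|\omega\|\le1$ and $\lambda\ge0$, we have $1+\omega^\top H\omega\ge\frac12$. The matrix
$$(I+\omega\omega^\top H)^{-1}=I-\frac{\omega\omega^\top H}{1+\omega^\top H\omega}$$
therefore has norm at most $2(1+\lambda)$. By (8), once $R_0$ is large,
$$R^{1/2}\|\nabla\Gamma_r\|\ge\frac{\|v\|}{2(1+\lambda)}-\|\zeta\|\gtrsim\frac{\|v\|}\kappa.\tag{9}$$
Together with (7), this proves part 2.

Finally, (8) gives $\|\partial_Rv\|\lesssim(\kappa/R)\|v\|\le\|v\|$. By Grönwall's inequality, $\|v(R')\|\lesssim\|v(R)\|$ when $|R'-R|\le1$. Using (9),
$$|\Gamma_r(\theta')|\lesssim R^{1/2}\|v(R)\|\lesssim R\kappa\|\nabla\Gamma_r(\theta)\|.$$
Since $\kappa\le R$, this proves part 3. ∎

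## D Standard architectures: proof of Theorem 3

The key step is that the set of weights separating two nearby inputs is thin, at every norm of the weights.

**Lemma 5.** *Let $F:\mathbb R^P\times\mathbb R\to\mathbb R$ be definable in an o-minimal expansion of the real field. For all but finitely many $z$, there is $K\ge1$ with the following property. For every $\theta$ and $0<h\le1/K$, some $\theta'$ with*
$$\|\theta'-\theta\|\le Kh\max\{1,\|\theta\|\}$$
*satisfies $F(\theta',z)\ge0$ or $F(\theta',z+h)\le0$.*

*Proof of Theorem 3.* Parametrize the line as $x_0+ze$. Apply Lemma 5 to
$$F(\theta,z)=\big\langle f(\theta;x_0+ze)-\tfrac12(y_1+y_2),\ y_2-y_1\big\rangle,$$
extended by zero where $x_0+ze\notin\mathbb B$. Let $x$ be a non-exceptional interior point, with constant $K$.

Let $L_0$ be a Lipschitz constant of $f(\theta;\cdot)$ on $\mathbb B$, uniform over $\|\theta-\theta^0\|\le1$. Choose $h_0$ so that
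$$x+h_0e\in\mathbb B,\qquad L_0h_0<\Delta/2,\qquad Kh_0(1+\|\theta^0\|)\le1.$$

At $\theta^T$, both residuals of the pair have norm at most $\Delta/4$, so the two outputs differ by at least $\Delta/2$. Hence $D=\|\theta^T-\theta^0\|>1$. Lemma 5 gives a vector $v$ with
$$\|v\|\le Kh(1+\|\theta^0\|)D\le D$$
such that one residual at $\theta^T+v$ has norm at least $\Delta/2$. By stability and Taylor's theorem,
$$\frac{\Delta^2}{8N}\le\mathcal L(\theta^T+v)+\mathcal L(\theta^T-v)\le2\mathcal L_T+\frac\Lambda\eta\|v\|^2.$$
Since $2\mathcal L_T\le\Delta^2/(16N)$, inequality (2) gives
$$\frac{\Delta^2}{16N}\le\frac\Lambda\eta\,K^2h^2(1+\|\theta^0\|)^2\cdot\frac{2\eta T\mathcal L_0}\delta.$$
Rearranging proves the theorem. ∎

### D.1 Thinness of separating weights

We use three standard facts (van den Dries, 1998, Chapters 1, 3 and 6).

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
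- A definable family of nonempty sets has a definable choice function.
- For a definable family of functions of one variable, there is $n$ such that each domain splits into at most $n$ points and open intervals on which the function is continuous and monotone.

*Proof of Lemma 5.* For $R,K\ge1$, let $E(R,K)$ be the set of $z$ for which there are $h\in(0,1/K]$ and $\|\theta\|\le R$ with
$$F(\theta',z)<0<F(\theta',z+h)\qquad\text{whenever }\|\theta'-\theta\|\le KRh.\tag{10}$$

**The sets $E(R,K)$ are small.** Choose witnesses $h(z),\theta(z)$ definably in $(z,R,K)$. There is $n$, independent of $R$ and $K$, such that $E(R,K)$ splits into at most $n$ points and intervals on which $h$ is continuous and every coordinate of $\theta$ is monotone. On such an interval $I$, the total variation of $\theta$ is at most $2PR$.

Suppose $z$ and $z^+=z+h(z)$ both lie in $I$. Condition (10) at $z^+$ gives $F(\theta(z^+),z^+)<0$. Condition (10) at $z$ then forces
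$$\|\theta(z^+)-\theta(z)\|>KR(z^+-z).$$
Take $a<b$ in $I$ and iterate $z\mapsto z^+$ from $a$. Since $h$ has a positive minimum on $[a,b]$, the iteration passes $b$ after finitely many steps. Its last point in $[a,b]$ is at least $b-1/K$. Summing the inequalities gives $KR(b-a-1/K)\le2PR$. Therefore
$$\operatorname{Leb}E(R,K)\le n(2P+1)/K\qquad\text{for all }R\ge1.\tag{11}$$

**Removing the norm bound.** Let $Z$ be the set of $z$ at which the conclusion of the lemma fails. This set is definable. If $z\in Z$, then for every $K'\ge1$ there is $R'\ge1$ with $z\in E(R',K')$.

Fix $K$. For $K'\ge K$, condition (10) shows that
$$E(R',K')\subseteq E(R'K'/K,\,K).$$
Letting $K'\to\infty$, we see that $\{R:z\in E(R,K)\}$ is unbounded. It is definable, so it contains a half-line. Thus each $z\in Z$ belongs to $E(R,K)$ for all large integers $R$.

Fatou's lemma and (11) give $\operatorname{Leb}Z\le n(2P+1)/K$. Since $K$ is arbitrary, $Z$ is a definable null subset of $\mathbb R$, and is therefore finite. ∎
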